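# On the Perfect Secrecy of the Gaussian Cognitive Interference Channel with Partial Channel States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Gaussian cognitive interference channel of Bafghi, Seyfe, Mirmohseni and Aref, with a known cross gain $a\neq0$. One Gaussian state, of variance $K_1$, is known non-causally to the cognitive transmitter, and an independent one is known to its receiver. We ask how far the weak secrecy obtained for this channel can be strengthened. The cognitive message can be sent at a positive rate and be *exactly independent* of the primary receiver's output if and only if $K_1>0$ and $a\ne1$. The encoders are deterministic and every codeword meets the power constraint. For $K_1>0$ we determine the zero-leakage capacity region to within half a bit per user. We also prove that, outside this region, the leakage of reliable codes decays at most exponentially. Under explicit conditions the capacity results are exact. In particular, at high enough power the largest zero-leakage rate is $\frac12\log(1+(1-1/a)^2K_1)$.

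## 1. Introduction

In a Cognitive Interference Channel (CIC), two transmitter-receiver pairs share a medium and the cognitive transmitter knows the primary message. The Gaussian capacity region is known in weak interference [2], and to within a constant gap in general [3].

A shared medium also carries each signal to the wrong receiver. Shannon [4] called a system perfectly secret if the message is independent of the opponent's observation. Wyner [5] required only that the leakage be $o(n)$ at block length $n$, and this weak criterion was applied to the CIC in [6, 7]. Random coding makes the leakage exponentially small [8], with an exponent that is known for the standard ensembles [9].

Exact independence is harder to obtain. Convolution with a Gaussian density is injective, so the scalar Gaussian wiretap channel supports no positive rate under Shannon's criterion. Exact results of this kind exist for other models. Vatedka, Kashyap and Thangaraj [10] obtained perfect secrecy at a relay, with unbounded inputs and a constant rate loss. Wang and Moulin [11] matched an output law exactly in steganography with a shared key.

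Coding for a state known at the transmitter goes back to Gel'fand and Pinsker [12] and Costa [13], and was extended to the CIC in [14, 15]. Such a state can raise the secrecy rate [16, 17]. El-Halabi et al. [18] found the weak secrecy capacity of the degraded dirty-paper wiretap channel to within half a bit. Goldfeld, Cuff and Permuter [19] obtained semantic security for discrete channels with state. The secrecy criteria in [16]–[19] all allow a positive leakage.

In this paper we study the Gaussian CIC with Partial Channel State Information (CIC-PCSI), introduced in [1]. The "perfect secrecy condition" of [1] is the weak criterion. We replace it by Shannon's criterion. For $a\neq0$ and $K_1>0$ we prove the following.

1. The zero-leakage capacity region is within half a bit per user of an explicit outer bound (Theorems 2 and 3).
2. The largest zero-leakage rate is found exactly in three explicit parameter ranges (Theorem 4). It is positive unless $a=1$.
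3. For a weak negative cross gain and large enough $K_1$, the whole capacity region without secrecy is achieved with zero leakage (Theorem 5).
4. At any rate pair outside the zero-leakage region, all long reliable codes leak more than $e^{-nE}$, for some finite $E$ (Corollary 2).

To our knowledge, no positive zero-leakage rate was known for this channel, or for the scalar dirty-paper wiretap channel that it contains. The two partial states turn out to have different roles. The receiver's state is noise for the eavesdropper, and noise cannot create exact independence. The transmitter's state can, because the two receivers see different linear combinations of it and the input.

Several ingredients are borrowed. The random code combines Marton's binning [20], the secrecy binning of [17] and likelihood encoding [19, 21]. Noisy copies of the outputs serve as auxiliaries, as in [3]. The converse steps that do not involve secrecy follow [14], and the genie-aided secrecy bound is of the type in [18]. The new steps are a repair that removes the residual leakage (Lemma 1), and the use of a log-convexity inequality (Lemma 2) to bound the leakage of all codes. No theorem of [1] is used.

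Section 2 gives the model and the two lemmas. Section 3 treats zero leakage, Section 4 treats exponentially small leakage, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Channel Model and Preliminaries

### 2.1 The Notation

Logarithms are natural and $C(x)=\frac12\log(1+x)$. Half a bit is $\Delta=\frac12\log2$, and $x^+=\max\{x,0\}$. We write $|x|$ for the Euclidean norm and $\|\mu\|$ for the total variation norm of a signed measure. Thus $\mathrm{TV}(\mu,\mu')=\frac12\|\mu-\mu'\|$. The density of $\mathcal N(0,\sigma I_n)$ is $\phi_\sigma$. Block-length superscripts are omitted when they are clear.

### 2.2 Channel Model

The channel of [1] is

$$Y_1=X_1+aX_2+S_1+S_2+Z_1,\qquad Y_2=bX_1+X_2+S_1+S_2+Z_2 .$$

The variables $S_i\sim\mathcal N(0,K_i)$ and $Z_i\sim\mathcal N(0,1)$ are independent, and i.i.d. in time. The messages $W_i$ are independent and uniform on $\{1,\dots,M_i\}$. Transmitter 1 knows $W_1$, and transmitter 2 knows $(W_1,W_2,S_1^n)$. Receiver 1 decodes $W_1$ from $Y_1^n$, and receiver 2 decodes $W_2$ from $(Y_2^n,S_2^n)$. Throughout, the gains are known exactly, $a\ne0$, and the powers $P_1,P_2$ are positive.

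Put

$$N=1+K_2,\qquad \nu=N/a^2,\qquad \kappa=1-1/a,$$

$$G=aX_2+S_1,\qquad T=X_2+S_1=G/a+\kappa S_1 .$$

With $Z=S_2+Z_1\sim\mathcal N(0,N)$ and $Y=Y_2-S_2$, the channel becomes

$$Y_1=X_1+G+Z,\qquad Y=bX_1+T+Z_2. \tag{1}$$

The statistic $Y$ is sufficient for receiver 2. Choosing $X_2$ is equivalent to choosing $G$.

### 2.3 Definitions

A code is *strict* if both encoders are deterministic and $|X_i^n|^2\le nP_i$ always holds. These are the codes of [1]. In a *relaxed* code, encoder 2 may randomize and only $\mathbb E|X_i^n|^2\le nP_i$ is required. The error probability $P_e$ is the larger of the two average error probabilities. The *leakage* is $I(W_2;Y_1^n)$.

**Definition 1.** The *zero-leakage region* $\mathcal R_\infty$ is the closure of the set of pairs $(R_1,R_2)\ge0$ for which strict codes exist at all large $n$ with $M_i\ge e^{nR_i}$, $P_e\to0$ and $I(W_2;Y_1^n)=0$. The largest $R_2$ in this region is $C_\infty$.

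**Definition 2.** For $E>1$, the region $\mathcal R_E$ is defined in the same way, with relaxed codes, any unbounded sequence of block lengths, and $I(W_2;Y_1^n)\le e^{-nE}$.

Clearly $\mathcal R_\infty\subseteq\mathcal R_E$.

### 2.4 Two Lemmas

The first lemma corrects the law of $G$ exactly. It leaves the law of the state unchanged, and its cost in amplitude does not depend on the dimension.

**Lemma 1.** *Let $K_1>0$ and $\Gamma=\mathcal N(0,K_1I_n)$. Let $\mu,\bar\mu$ be laws of a pair $(S,G)$ in $\mathbb R^n\times\mathbb R^n$, each with $S\sim\Gamma$ and $|G-S|\le\varrho$ almost surely. Let $\epsilon$ be the TV distance between their $G$-marginals. For $0<\delta<1$ there is a Borel map $\tau:\mathbb R^n\to\mathbb R^n$ such that:*

*(i) if $S\sim\Gamma$, the law of $\tau(S)$ is the $G$-marginal of $\bar\mu$;*

*(ii) $|\tau(s)-s|\le\varrho+\sqrt{8K_1\log(1/\delta)}+\delta$ for every $s$;*

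*(iii) $S\sim\Gamma$ can be coupled with $(S^*,G^*)\sim\mu$ so that $\tau(S)=G^*$ and $|S-S^*|\le\delta$ with probability at least $1-\epsilon-\delta$.*

*Proof.* See Appendix A. ∎

The second lemma limits how much Gaussian noise can hide. It is an $L^1$ instance of logarithmic convexity for holomorphic semigroups [22]. We need the dependence on $n$, so we include the proof.

**Lemma 2.** *Let $\mu$ be a finite signed measure on $\mathbb R^n$. For $0<\sigma_0<\sigma<N$ and $\theta=(\sigma-\sigma_0)/N$,*

$$\|\mu*\phi_\sigma\|\le(\sigma/\sigma_0)^{n/2}\,\|\mu\|^{1-\theta}\,\|\mu*\phi_N\|^{\theta}.$$

*Proof.* For $\operatorname{Re}z>0$ let $\phi_z(x)=(2\pi z)^{-n/2}e^{-|x|^2/(2z)}$. Its $L^1$ norm is $(|z|/\operatorname{Re}z)^{n/2}$. Fix a measurable $f$ with $|f|\le1$, and set

$$F(z)=z^{-n/2}\int f(x)\,(\mu*\phi_z)(x)\,dx .$$

This function is analytic, and $|F(z)|\le\sigma_0^{-n/2}\|\mu\|$ for $\operatorname{Re}z\ge\sigma_0$.

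On the line $\operatorname{Re}z=N+\sigma_0$ we have $\phi_z=\phi_N*\phi_{z-N}$ and $|z-N|\le|z|$. Hence $|F(z)|\le\sigma_0^{-n/2}\|\mu*\phi_N\|$ there. Apply Hadamard's three-lines theorem at $z=\sigma$ and take the supremum over $f$. ∎

## 3. Using the Binning Scheme for Zero Leakage

### 3.1 An Inner Bound

The cognitive transmitter bins $U$ for the primary message and $V$ for its own message. The bins of $V$ are large enough to cover both the state and the noiseless signal $G$. Lemma 1 then removes the remaining leakage. We allow $k$-letter distributions because Section 4 needs them.

**Theorem 1 (Achievable region).** *Let $K_1>0$ and $k\ge1$. Let $X_1,X_2,S_1$ be $k$-vectors such that $S_1\sim\mathcal N(0,K_1I_k)$ is independent of $X_1$ and $\mathbb E|X_i|^2\le kP_i$. Let $U,V$ be random vectors jointly distributed with them, and let the outputs be given by (1) with independent noise. Suppose that the mutual informations below are finite. Then $\mathcal R_\infty$ contains every $(R_1,R_2)\ge0$ with*

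$$kR_1\le r_1:=I(X_1,U;Y_1)-I(U;S_1|X_1), \tag{2}$$

$$kR_2\le I(V;Y)-\max\{I(V;X_1,S_1),\ I(V;X_1,U,G)\}, \tag{3}$$

$$k(R_1+R_2)\le r_1+I(V;Y)-I(V;X_1,U,S_1). \tag{4}$$

*Proof.* See Appendix B. ∎

**Remark 1.** The codes make $W_2$ independent of $(W_1,G^n)$. The leakage therefore stays zero even if receiver 1 learns $W_1$, $S_2^n$ and its own noise.

### 3.2 An Outer Bound

Let $\Pi$ be the compact set of triples $(\beta,\gamma,p)$ with $\beta,p\ge0$ and $\beta^2+\gamma^2K_1+p\le P_2$, where $\gamma=0$ if $K_1=0$. The three terms are the power aligned with $X_1$, the power aligned with $S_1$, and the remainder. For such a triple and $\sigma\ge0$, define

$$A=C\left(\frac{(\sqrt{P_1}+|a|\beta)^2}{a^2p+(1+a\gamma)^2K_1+N}\right),$$

$$D(\sigma)=\min_{c\in\mathbb R}\left\{(1-ca)^2p+\big(1+\gamma-c(1+a\gamma)\big)^2K_1+c^2\sigma\right\}. \tag{5}$$

Thus $D(\sigma)$ is the error in estimating $T$ linearly from $X_1$ and from $G$ observed in noise of variance $\sigma$. The choices $c=1/a$ and $c=1$ give

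$$D(\sigma)\le\min\{\kappa^2K_1+\sigma/a^2,\ (1-a)^2P_2+\sigma\}. \tag{6}$$

Let $\mathcal O(\sigma)$ be the set of pairs $(R_1,R_2)\ge0$ such that, for some triple in $\Pi$ and some $0\le t\le\min\{p,D(\sigma)\}$,

$$R_1\le A+C(p/\nu)-C\big(t/\max\{\nu,1\}\big),\qquad R_2\le C(t). \tag{7}$$

**Theorem 2 (Outer bound 1).** *For all $K_1\ge0$, $\mathcal R_\infty\subseteq\mathcal O(0)$.*

*Proof.* See Appendix C. ∎

### 3.3 Gaussian Auxiliary Variables

For a triple in $\Pi$, the *associated Gaussian input* is

$$X_1\sim\mathcal N(0,P_1),\qquad X_2=\operatorname{sgn}(a)\,\beta X_1/\sqrt{P_1}+\gamma S_1+X_0,$$

where $X_0\sim\mathcal N(0,p)$ and $X_0,X_1,S_1$ are independent. It has $I(X_1;Y_1)=A$ and $\operatorname{Var}(T|X_1,G)=D(0)$.

#### 3.3.1 The region to within half a bit

**Theorem 3.** *Let $K_1>0$. If $(R_1,R_2)\in\mathcal O(0)$, then $\big((R_1-\Delta)^+,(R_2-\Delta)^+\big)\in\mathcal R_\infty$.*

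*Proof.* Apply Theorem 1 with $k=1$, the associated Gaussian input, and

$$U=G+Z',\qquad V=bX_1+T+Z''.$$

Here $Z'\sim\mathcal N(0,N)$ and $Z''\sim\mathcal N(0,1)$ are independent of each other and of everything else.

We have $\operatorname{Var}(U|X_1,S_1)=a^2p+N$ and $\operatorname{Var}(U|X_1,Y_1)\le2N$. Hence

$$r_1\ge A+C(p/\nu)-\Delta .$$

Next, $\operatorname{Var}(V|Y)\le2$. The variances of $V$ given $(X_1,S_1)$, given $(X_1,U,G)$ and given $(X_1,U,S_1)$ are, respectively,

$$1+p,\qquad 1+D(0),\qquad 1+\frac{p\nu}{p+\nu}.$$

So the right side of (3) is at least $C(\min\{p,D(0)\})-\Delta$. The right side of (4) is at least $A+C(p+p/\nu)-2\Delta$.

The function $C(t)-C(t/\max\{\nu,1\})$ is nondecreasing. Hence (7) gives

$$R_1+R_2\le A+\max\{C(p),C(p/\nu)\}\le A+C(p+p/\nu).$$

This proves the claim when both rates exceed $\Delta$. If $R_1\le\Delta$, take $U$ constant instead. If $R_2\le\Delta$, take $V$ constant. ∎

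#### 3.3.2 The largest cognitive rate

The next lemma tells when Costa's auxiliary variable is already secret. A comparison of this kind was made for the degraded channel in [16].

**Lemma 3.** *Let $B_1,B_2,Z_2$ be independent Gaussian variables with variances $v_1>0$, $v_2>0$ and $1$. Put $\alpha=v_1/(1+v_1)$ and $V=B_1+\alpha B_2$. Then $I(V;B_1+B_2+Z_2)-I(V;B_2)=C(v_1)$. Moreover, $I(V;B_1+cB_2)\le I(V;B_2)$ if and only if*

$$v_2\left(\frac{v_1}{1+v_1}-2c\right)\ge1+v_1. \tag{8}$$

*Proof.* The identity is Costa's [13]. For the second claim, $\operatorname{Var}(V|B_2)=v_1$, while

$$\operatorname{Var}(V|B_1+cB_2)=\frac{(\alpha-c)^2v_1v_2}{v_1+c^2v_2}.$$

The latter is at least $v_1$ exactly when $v_2\alpha(\alpha-2c)\ge v_1$, which is (8). ∎

**Theorem 4 (Zero-leakage capacity).** *Let $K_1>0$ and $a\ne1$, and put $t^*=\max_\Pi\min\{p,D(0)\}$. Then*

$$\tfrac12\log t^*\le C_\infty\le C(t^*)\le C\big(\min\{P_2,\ (1-a)^2P_2,\ \kappa^2K_1\}\big). \tag{9}$$

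*If a row of the following table has $v_2>0$ and satisfies (8), then $C_\infty=C(v_1)$.*

| Row | $v_1$ | $v_2$ | $c$ |
|---|---|---|---|
| 1 | $P_2$ | $K_1$ | $1/a$ |
| 2 | $(1-a)^2P_2$ | $K_1-a^2P_2$ | $\kappa$ |
| 3 | $\kappa^2K_1$ | $P_2-K_1/a^2$ | $0$ |

*Proof.* The upper bounds follow from Theorem 2 and (6). With $X_1=0$ and $U$ constant, Theorem 1 gives

$$C_\infty\ge I(V;Y)-\max\{I(V;S_1),I(V;G)\}. \tag{10}$$

Take $X_2=\gamma S_1+X_0$ for a maximizing triple, and $V=T$. Since $\operatorname{Var}(T|Y)\le1$, this gives the lower bound in (9).

For the table, take independent centered Gaussians $B_1,B_2$ with variances $v_1,v_2$. Define $(X_2,S_1)$ by setting $(B_1,B_2)$ equal to

$$(X_2,\ S_1),\qquad \big((1-a)X_2,\ G\big),\qquad (\kappa S_1,\ G/a)$$

in rows 1, 2 and 3 respectively. In each row $\mathbb EX_2^2=P_2$, $\mathbb ES_1^2=K_1$ and $T=B_1+B_2$. One of $S_1,G$ is a nonzero multiple of $B_2$, and the other is a nonzero multiple of $B_1+cB_2$. By Lemma 3, the right side of (10) equals $C(v_1)$, which meets (9). ∎

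Row 3 applies at every sufficiently large power:

$$C_\infty=\tfrac12\log\big(1+(1-1/a)^2K_1\big)\quad\text{if}\quad P_2\ge\frac{K_1}{a^2}+\frac{(1+\kappa^2K_1)^2}{\kappa^2K_1}. \tag{11}$$

In this row the usual roles are exchanged: the state acts as the signal, and the transmitter supplies the dirt. For fixed $P_2$ and all sufficiently large $K_1$, row 1 applies if $a<0$ and row 2 applies if $0<a<1$.

**Corollary 1.** *$C_\infty>0$ if and only if $K_1>0$ and $a\ne1$.*

*Proof.* Necessity follows from Theorem 2 and (6). For sufficiency, choose $k$ so that the power $kP_2$ satisfies the condition in (11). Apply Theorem 1 with row 3 in one letter and silence in the other $k-1$. ∎

**Remark 2.** It is stated in [1] that $a>1$ leaves no secrecy. For $K_1>0$ this fails even under Shannon's criterion. For example, if $a=2$, $K_1=4$ and $P_2\ge5$, then $C_\infty$ is exactly half a bit for every $K_2$. Under the weak criterion, positive rates for some $a>1$ already follow from [18, (24)].

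#### 3.3.3 The case $a<0$

**Theorem 5 (Capacity region).** *Suppose that $-\sqrt{1+K_2}\le a<0$ and*

$$K_1\ge\max\{4a^2P_2,\ |a|(P_2+\nu)\}.$$

*Then $\mathcal R_\infty$ is the set of pairs $(R_1,R_2)\ge0$ with*

$$R_1\le A+C(p/\nu)-C(t/\nu),\qquad R_2\le C(t)$$

*for some triple in $\Pi$ and some $0\le t\le p$. This is also the capacity region with no secrecy constraint.*

*Proof.* See Appendix D. ∎

The weak-interference region without secrecy is due to [14]. Theorem 5 shows that, in this range, none of it is lost under Shannon's criterion.

## 4. Allowing an Exponentially Small Leakage

One might hope to exceed $\mathcal R_\infty$ with a leakage that is positive but decays faster than every exponential. We show that this is impossible. By Lemma 2, a code with leakage $e^{-nE}$ remains weakly secret when the noise variance at receiver 1 is lowered from $N$ to any value above $N/E$.

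### 4.1 An Inner Bound

The transmitter can add this smaller noise itself, which leads back to zero leakage.

**Theorem 6.** *Let $K_1>0$ and $E>1$. If $(R_1,R_2)\in\mathcal R_E$, then*

$$\frac{P_2}{P_2+\nu/E}\Big(\big(R_1-C(1/E)\big)^+,\ \big(R_2-C(\nu/E)\big)^+\Big)\in\mathcal R_\infty .$$

*Proof.* See Appendix E. ∎

**Corollary 2 (Lower bound on the leakage).** *Let $K_1>0$. Then $\bigcap_{E>1}\mathcal R_E=\mathcal R_\infty$. Hence, for each rate pair outside $\mathcal R_\infty$, there is a finite $E$ such that every sequence of relaxed codes with these rates and $P_e\to0$ has $I(W_2;Y_1^n)>e^{-nE}$ for all large $n$.*

*Proof.* Let $E\to\infty$ in Theorem 6, and recall that $\mathcal R_\infty$ is closed. ∎

In particular, for $K_1>0$, relaxed codes have the same zero-leakage region as strict codes.

### 4.2 An Outer Bound

The next theorem gives explicit values of $E$ for pairs outside $\mathcal O(0)$.

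**Theorem 7 (Outer bound 2).** *For $K_1\ge0$ and $E>1$, $\mathcal R_E\subseteq\mathcal O(N/E)$. In particular, every pair in $\mathcal R_E$ satisfies*

$$e^{2R_2}-1\le\min\{\kappa^2K_1+\nu/E,\ (1-a)^2P_2+N/E\}. \tag{12}$$

*Proof.* See Appendix C. ∎

### 4.3 A Numerical Example

Figure 3 of [1] uses $P_2=4$, $K_1=K_2=1$ and $a\in\{0.1,0.9\}$. The table compares the weak secrecy rate $C(P_2)-C(a^2P_2/N)$ of [1, Corollary 3] with Theorem 4. Rates are in bits.

| $a$ | Weak secrecy rate of [1] | Zero-leakage capacity |
|---|---|---|
| 0.1 | 1.147 | 1.042 (row 2) |
| 0.9 | 0.466 | less than 0.009, by (9) |

At $a=0.1$, exact independence costs about a tenth of a bit relative to [1]. At $a=0.9$ it costs almost the whole rate. Moreover, by (12), every reliable sequence of codes at the rate of [1] for $a=0.9$ leaks more than $e^{-2.31n}$ for all large $n$.

## 5. Conclusions

For the Gaussian CIC-PCSI with $a\ne0$, weak secrecy can be strengthened to exact independence at a positive rate precisely when $K_1>0$ and $a\ne1$. For $K_1>0$ we located the zero-leakage region to within half a bit per user, and showed that beyond it the leakage decays at most exponentially. The exact region outside the range of Theorem 5 remains open, as does $C_\infty$ outside the ranges of Theorem 4. We do not claim that Theorem 7 is tight at finite $E$.

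## Appendix A. Proof of Lemma 1

Put $\xi=\sqrt{2\log(1/\delta)}$ and $r=2\xi\sqrt{K_1}$. Let $B^r$ be the closed $r$-neighborhood of a closed set $B$, and let $\Phi$ be the standard normal distribution function. We use two known results.

* *Strassen's theorem* [23]. Finite measures $\eta,\bar\eta$ of equal mass on $\mathbb R^n$ have a coupling concentrated on $\{|s-s'|\le r\}$ if $\eta(B)\le\bar\eta(B^r)$ for all closed $B$.
* *Gaussian isoperimetry* [24]. If $\Gamma(B)=\Phi(x)$, then $\Gamma(B^r)\ge\Phi(x+2\xi)$.

**Step I: A short coupling.** We claim that measures $\eta,\bar\eta$ of equal mass, both lying between $\delta\Gamma$ and $\Gamma$, satisfy Strassen's condition.

Comparing normal densities gives $\Phi(y-\xi)\le e^{-\xi^2/2}\Phi(y)=\delta\Phi(y)$ for $y\le0$. Let $\Gamma(B)=\Phi(x)$. If $x+\xi\le0$, then

$$\eta(B)\le\Phi(x)\le\delta\Phi(x+\xi)\le\delta\Gamma(B^r)\le\bar\eta(B^r).$$

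If $x+\xi>0$, then

$$\bar\eta\big((B^r)^c\big)\le\Phi(-x-2\xi)\le\delta\Phi(-x-\xi)\le\delta\Gamma(B^c)\le\eta(B^c),$$

and equality of the masses gives the claim.

**Step II: Correcting the marginal.** Let $\omega$ be the minimum of the two $G$-marginals. It has mass $1-\epsilon$. Define

$$\mu_0(ds,dg)=(1-\delta)\,\omega(dg)\,\mu(ds|g),\qquad \bar\mu_0(ds,dg)=(1-\delta)\,\omega(dg)\,\bar\mu(ds|g).$$

Then $\mu_0\le(1-\delta)\mu$ and $\bar\mu_0\le(1-\delta)\bar\mu$. So the $S$-marginals $\eta$ of $\mu-\mu_0$ and $\bar\eta$ of $\bar\mu-\bar\mu_0$ meet the hypotheses of Step I.

Take $(s,s')$ from their coupling, and then take $g$ from the conditional law of $\bar\mu-\bar\mu_0$ given $s'$. Let $\mu_1$ be the resulting measure of $(s,g)$, and put $\mu'=\mu_0+\mu_1$.

The $S$-marginal of $\mu'$ is $\Gamma$. Since $\mu_0$ and $\bar\mu_0$ have the same $G$-marginal, so do $\mu'$ and $\bar\mu$. Under $\mu'$ we have $|G-S|\le\varrho+r$. Both $\mu$ and $\mu'$ dominate $\mu_0$, so $\mathrm{TV}(\mu,\mu')\le\epsilon+\delta$.

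**Step III: Removing the randomization.** Partition $\mathbb R^n$ into cubes of diameter $\delta$. On each cube $B$ the law $\Gamma(\cdot|B)$ has no atoms, so some Borel map $s\mapsto(\psi(s),\tau(s))$ carries it to $\mu'(\cdot|S\in B)$.

Then $(\psi(S),\tau(S))\sim\mu'$ and $|\psi(S)-S|\le\delta$ almost surely. This proves (i), and proves (ii) outside a null set, on which we put $\tau(s)=s$. A maximal coupling of $\mu'$ and $\mu$ gives (iii). ∎

## Appendix B. Proof of Theorem 1

Fix a small $\epsilon>0$ and let $m=\lfloor(1-2\epsilon)n/k\rfloor$. We code over $m$ blocks of $k$ letters and send zeros in the remaining positions. Below, $P$ is the $m$-fold product of the given law. Mutual informations refer to one block.

Put $I_1=I(X_1,U;Y_1)$, $I_2=I(V;Y)$, and

$$L_i=\lceil e^{m(I_i-kR_i+\epsilon)}\rceil,\qquad M_i=\max\{1,\lfloor e^{m(kR_i-2\epsilon)}\rfloor\}.$$

By (2)–(4),

$$\begin{aligned}
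\tfrac1m\log L_1&\ge I(U;S_1|X_1)+\epsilon,\\
\tfrac1m\log L_2&\ge\max\{I(V;X_1,S_1),I(V;X_1,U,G)\}+\epsilon,\\
\tfrac1m\log (L_1L_2)&\ge I(U;S_1|X_1)+I(V;X_1,U,S_1)+\epsilon.
\end{aligned} \tag{13}$$

**Code-book generation.** For each $w_1$, draw $x_1(w_1)\sim P_{X_1}$, and then draw $L_1$ words $u_j(w_1)$ from $P_{U|X_1}$. For each $w_2$, draw $L_2$ words $v_l(w_2)$ from $P_V$. The draws are otherwise independent.

**Encoding.** Fix $w=(w_1,w_2)$ and omit it from the codewords. Define the finite measure

$$Q_w(ds,dg)=\frac1{L_1L_2}\sum_{j,l}\frac{dP_{V|X_1U}}{dP_V}(v_l|x_1,u_j)\;P_{S_1G|X_1UV}(ds,dg|x_1,u_j,v_l).$$

Transmitter 1 sends $x_1$. Given the state $s$, transmitter 2 draws $g$ from the conditional law of $Q_w$ given $s$, and sends $(g-s)/a$. It sends zero where this law is undefined. Let $\mu_w$ be the resulting law of $(S_1,G)$.

**Decoding.** Decoder $i$ outputs the unique message that has a codeword whose information density with the output exceeds $m(I_i-\epsilon/2)$. The codewords are the pairs $(x_1,u_j)$ for decoder 1 and the words $v_l$ for decoder 2. If $M_i=1$, it outputs the only message.

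**Step I: Covering the state.** Define the densities

$$\ell=\frac{dP_{UV|X_1S_1}}{d(P_{U|X_1}\times P_V)},\qquad \ell_1=\frac{dP_{U|X_1S_1}}{dP_{U|X_1}},\qquad \ell_2=\frac{dP_{V|X_1S_1}}{dP_V}.$$

They exist because the informations are finite. Averaging $\ell$ over $v$ gives $\ell_1$, and averaging it over $u$ gives $\ell_2$. Since $X_1$ and $S_1$ are independent, the $S_1$-marginal of $Q_w$ is $\Lambda(s)P_{S_1}(ds)$, where

$$\Lambda(s)=\frac1{L_1L_2}\sum_{j,l}\ell(u_j,v_l|x_1,s).$$

Let $\mathcal T$ be the set on which $\ell/(L_1L_2)$, $\ell_1/L_1$ and $\ell_2/L_2$ are all at most $e^{-m\epsilon/2}$. By (13) and the law of large numbers, $P(\mathcal T)\to1$. Define $\Lambda'$ like $\Lambda$, with $\ell\mathbf 1_{\mathcal T}$ in place of $\ell$. Take expectations over the code-book and an independent state. Then

$$\mathbb E(\Lambda-\Lambda')=\mathbb E\big(1-\mathbb E[\Lambda'|x_1,s]\big)=P(\mathcal T^c),$$

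and both integrands are nonnegative.

Given $(x_1,s)$, terms of $\Lambda'$ that share no index are independent. The other pairs share both indices, only $j$, or only $l$. By the three bounds that define $\mathcal T$, each of these classes contributes at most $e^{-m\epsilon/2}$ to the conditional variance of $\Lambda'$. Therefore

$$\mathbb E\|\mu_w-Q_w\|=\mathbb E|\Lambda-1|\le2P(\mathcal T^c)+\sqrt3\,e^{-m\epsilon/4}\to0. \tag{14}$$

**Step II: Reliability and power.** By (14), we may compute probabilities under $Q_w$ averaged over the code-book. In each term of this average, $(x_1,u_j,v_l,s,g)$ has law $P$, and the codewords of the other messages are independent of it.

The correct codeword therefore passes the threshold with probability tending to one. A codeword of another message passes with probability at most $e^{-m(I_i-\epsilon/2)}$. When $M_i>1$ we have $M_iL_i\le2e^{m(I_i-\epsilon)}$, so both error probabilities vanish.

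By the law of large numbers, the energy of input $i$ exceeds $(1-\epsilon)nP_i$ with vanishing probability. In that event we replace the input by zero. This changes all averaged probabilities and TV distances by $o(1)$.

**Step III: Approximate secrecy.** The $G$-marginal of $Q_w$ is

$$\frac1{L_1}\sum_jP_{G|X_1U}(dg|x_1,u_j)\left[\frac1{L_2}\sum_l\frac{dP_{V|X_1UG}}{dP_V}(v_l|x_1,u_j,g)\right].$$

The argument of Step I, with a single index and the second line of (13), shows that the bracket tends to $1$ in mean. By (14), the $G$-marginal of $\mu_w$ is then within expected distance $o(1)$ of

$$\frac1{L_1}\sum_jP_{G|X_1U}(\cdot|x_1,u_j),$$

which does not depend on $w_2$.

From now on, $\mu_w$ includes the energy truncation and the silent positions. Let $\bar\mu_{w_1}$ be its average over $w_2$. Let $\epsilon_w$ be the TV distance between the $G$-marginals of $\mu_w$ and $\bar\mu_{w_1}$. By the triangle inequality, we can fix code-books for which both $P_e$ and the average $\bar\epsilon$ of $\epsilon_w$ tend to zero.

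**Step IV: Exact secrecy.** Apply Lemma 1 to each pair $\mu_w,\bar\mu_{w_1}$, with $\varrho=|a|\sqrt{(1-\epsilon)nP_2}$ and $\delta=1/n$. Replace encoder 2 by the deterministic map

$$X_2^n=\big(\tau_w(S_1^n)-S_1^n\big)/a .$$

By (ii), $|X_2^n|\le\sqrt{(1-\epsilon)nP_2}+O(\sqrt{\log n})\le\sqrt{nP_2}$ for large $n$.

On the event in (iii), the noiseless part of $Y_1^n$ is unchanged and that of $Y^n$ moves by at most $|\kappa|/n$. Shifting a standard Gaussian vector by this distance changes its law by at most $|\kappa|/n$ in TV. So, with the same decoders, $P_e$ grows by at most $\bar\epsilon+(1+|\kappa|)/n$.

By (i), the law of $G^n$ given $(w_1,w_2)$ does not depend on $w_2$. Hence $W_2$ is independent of $(W_1,G^n)$, and $I(W_2;Y_1^n)=0$ by (1). Letting $\epsilon\to0$ completes the proof. ∎

## Appendix C. Proof of Theorems 2 and 7

Take codes as in Definition 2. Fano's inequality and the power constraints give $\log M_i=O(n)$. Put $\sigma_0=N/E$ and fix $\sigma\in(\sigma_0,N)$. With an independent standard Gaussian vector $Z_0$, let

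$$G_\sigma=G+\sqrt\sigma Z_0,\qquad Y_\sigma=X_1+G_\sigma .$$

**Step I: Secrecy at the lower noise level.** Let $\mu_{w_2}$ be the law of $X_1+G$ given $W_2=w_2$, minus its unconditional law. Then $\|\mu_{w_2}\|\le2$. By Pinsker's inequality, the average of $\|\mu_{w_2}*\phi_N\|$ is at most $\sqrt2e^{-nE/2}$. Lemma 2 and Jensen's inequality give, with $x=\sigma/\sigma_0>1$,

$$\epsilon_n:=\mathrm{TV}(P_{W_2Y_\sigma},P_{W_2}\times P_{Y_\sigma})\le(xe^{1-x})^{n/2}\to0 .$$

Couple each posterior law of $W_2$ maximally with the uniform law and apply Fano's inequality. This gives $I(W_2;Y_\sigma)\le\epsilon_n\log M_2+\log2=o(n)$.

Since $Y_1$ is a degraded version of $Y_\sigma$, we also have $H(W_1|Y_\sigma)=o(n)$. As $X_1$ is a function of $W_1$,

$$I(W_2;W_1,G_\sigma)\le I(W_2;Y_\sigma)+H(W_1|Y_\sigma)=o(n). \tag{15}$$

**Step II: Parameters of the code.** In the inner product $\langle B,B'\rangle=\frac1n\mathbb E[B\cdot B']$, the vectors $X_1$ and $S_1$ are orthogonal. Write $X_2=\beta_0X_1+\gamma S_1+X_0$, with $X_0$ orthogonal to both. Put $\beta=|\beta_0|\langle X_1,X_1\rangle^{1/2}$ and $p=\langle X_0,X_0\rangle$. Then $(\beta,\gamma,p)\in\Pi$. Define

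$$T_0=X_0+(1+\gamma)S_1,\qquad G_0=aX_0+(1+a\gamma)S_1,$$

and $q=\langle G_0,G_0\rangle=a^2p+(1+a\gamma)^2K_1$. We repeatedly use $h(B)\le\frac n2\log(2\pi e\langle B,B\rangle)$.

**Step III: The cognitive rate.** By Fano's inequality and (15), with $c$ the minimizer in (5),

$$\begin{aligned}
nR_2-o(n)&\le I(W_2;Y|W_1,G_\sigma)\\
&\le h\big(T_0-c(G_0+\sqrt\sigma Z_0)+Z_2\big)-h(Z_2)\le nC(D(\sigma)).
\end{aligned} \tag{16}$$

Define $t'$ by $I(X_2;X_2+Z_2|W_1,S_1)=nC(t')$. This information is at most $h(X_0+Z_2)-h(Z_2)$, so $0\le t'\le p$. Since $W_2$ is independent of $(W_1,S_1)$,

$$nR_2-o(n)\le I(W_2;Y|W_1,S_1)\le nC(t'). \tag{17}$$

**Step IV: The primary rate.** The noise $Z/a$ has variance $\nu$. We claim that

$$h(Y_1|W_1,S_1)-h(Z)=I(X_2;X_2+Z/a|W_1,S_1)\ge nC\big(t'/\max\{\nu,1\}\big).$$

For $\nu\le1$ this is data processing. For $\nu>1$ it follows from the conditional entropy power inequality [25]: adding independent Gaussian noise of variance $\nu-1$ raises the conditional entropy power $1+t'$ to at least $\nu+t'$.

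The vector $G_0+Z$ is a function of $(W_1,Y_1)$. Estimating $S_1$ linearly from it gives the mean square error $K_1(a^2p+N)/(q+N)$. Since $S_1$ is Gaussian and independent of $W_1$,

$$I(S_1;Y_1|W_1)\ge\frac n2\log\frac{q+N}{a^2p+N}.$$

For $K_1=0$ both sides are zero. Also, $\langle Y_1,Y_1\rangle\le(\sqrt{P_1}+|a|\beta)^2+q+N$. Combining these bounds,

$$\begin{aligned}
nR_1-o(n)&\le I(W_1;Y_1)=h(Y_1)-h(Y_1|W_1,S_1)-I(S_1;Y_1|W_1)\\
&\le n\Big[A+C(p/\nu)-C\big(t'/\max\{\nu,1\}\big)\Big].
\end{aligned} \tag{18}$$

**Step V: Limits.** With $t=\min\{t',D(\sigma)\}$, inequalities (16)–(18) give (7) up to $o(1)$. The set $\Pi$ is compact. The function $D$ is an infimum of continuous functions, so it is upper semicontinuous in $(\beta,\gamma,p,\sigma)$. We may therefore pass to convergent subsequences of the parameters, first as $n\to\infty$ and then as $\sigma\downarrow N/E$. For the same reason, $\mathcal O(N/E)$ is closed.

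This proves Theorem 7, and (12) follows from (6). Since $\mathcal R_\infty\subseteq\mathcal R_E$ for all $E$, the same limiting argument as $E\to\infty$ proves Theorem 2. ∎

## Appendix D. Proof of Theorem 5

Here $\nu\ge1$. Inequalities (17) and (18) use no secrecy assumption, so they give the converse with or without secrecy.

For achievability we may assume $\gamma\ge0$, since replacing $\gamma$ by $|\gamma|$ does not decrease $A$. By closure we may assume $0<t<p$. Put

$$\zeta=\frac1{|a|}-\gamma,\qquad \lambda=\frac{p-t}{p+\nu},\qquad \chi=1+\gamma+\lambda\zeta .$$

Since $\gamma^2K_1\le P_2$ and $K_1\ge4a^2P_2$, we have $\zeta\ge1/(2|a|)$.

In the associated Gaussian input, split $X_0=X'+X''$ into independent parts of variances $p-t$ and $t$. Up to a multiple of $X_1$, we have $G/a=X'+X''-\zeta S_1$. Choose

$$U=X'-\lambda\zeta S_1,\qquad V=X''+\frac t{1+t}\,(bX_1+T-X'').$$

The term in parentheses is a linear function of $(X_1,U,S_1)$, and $X''$ is independent of this triple. Costa's identity, applied to each layer, gives

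$$r_1=A+C\Big(\frac{p-t}{t+\nu}\Big)=A+C(p/\nu)-C(t/\nu),$$

$$I(V;Y)-I(V;X_1,U,S_1)=C(t).$$

Thus $(r_1,C(t))$ satisfies (2)–(4), provided that

$$I(V;G|X_1,U)\le I(V;S_1|X_1,U). \tag{19}$$

Given $(X_1,U)$, the state $S_1$ is Gaussian and independent of $X''$. Its conditional variance $\tilde K$ satisfies

$$\frac1{\tilde K}=\frac1{K_1}+\frac{\lambda\zeta^2}{p+\nu}.$$

Up to additive constants, $T=X''+\chi S_1$ and $G/a=X''-(1-\lambda)\zeta S_1$. Apply Lemma 3 with $B_1=X''$, $B_2=\chi S_1$ and $c=-(1-\lambda)\zeta/\chi$. It shows that (19) holds if

$$2\chi(1-\lambda)\zeta\tilde K\ge1+t .$$

Since $1-\lambda=(t+\nu)/(p+\nu)$ and $\nu\ge1$, it suffices to have $2\chi\zeta\ge(p+\nu)/\tilde K$. Indeed, by $K_1\ge|a|(P_2+\nu)$,

$$2\chi\zeta\ge\frac1{|a|}+\lambda\zeta^2\ge\frac{p+\nu}{K_1}+\lambda\zeta^2=\frac{p+\nu}{\tilde K}.\qquad∎$$

## Appendix E. Proof of Theorem 6

By closure, we may assume that $(R_1,R_2)$ is achieved by codes as in Definition 2. Fix $\sigma\in(N/E,N)$ and take a code of length $k$ from the sequence. Add $\sqrt\sigma Z_0/a$ to its cognitive input, where $Z_0$ is an independent standard Gaussian vector. Then $G$ becomes $G_\sigma$, and the outputs become

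$$\tilde Y_1=Y_1+\sqrt\sigma Z_0,\qquad \tilde Y=Y+\sqrt\sigma Z_0/a .$$

The pair $(Z,Z_0)$ is independent of $(W_1,X_1+G)$. Hence

$$I(W_1;Y_1)-I(W_1;\tilde Y_1)\le I(W_1;Z_0|\tilde Y_1)\le I(Z_0;Z+\sqrt\sigma Z_0)=kC(\sigma/N).$$

In the same way, $I(W_2;Y)-I(W_2;\tilde Y)\le kC(\sigma/a^2)$.

Append $\lceil k\sigma/(a^2P_2)\rceil$ silent letters, which restores the expected power constraint. Apply Theorem 1 to the resulting block, with $U=W_1$ and $V=W_2$. Then

$$I(U;S_1|X_1)=I(V;X_1,U,S_1)=0,$$

and $I(V;X_1,U,G_\sigma)=o(k)$ by (15). Condition (4) therefore follows from (2) and (3). By Fano's inequality, the right sides of (2) and (3) are at least

$$k\big(R_1-C(\sigma/N)\big)-o(k)\qquad\text{and}\qquad k\big(R_2-C(\sigma/a^2)\big)-o(k).$$

The right side of (2) is also nonnegative. If that of (3) is negative, take $V$ constant. Divide by the total block length, let $k\to\infty$, and then let $\sigma\downarrow N/E$. ∎
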